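# A direct hardness proof for the Red–Blue transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vancroonenburg, Della Croce, Goossens and Spieksma showed that the Red–Blue Transportation Problem is NP-hard even if all supplies equal 1 and all demands equal 3. Their proof rests on the hardness of exact cover by triples. We give a short proof that goes from satisfiability to the transportation problem in one step and uses no result other than Cook's theorem. The same construction shows that, with unit supplies, deciding feasibility is NP-hard for every fixed common demand $k\ge 2$.

*Keywords:* Transportation problem; Exclusionary constraints; Complexity; Satisfiability

## 1. Introduction

Consider a bipartite graph $(S\cup D,E)$, not necessarily complete. Each supply node $i\in S$ has a supply $a_i$ and is either red or blue. Each demand node $j\in D$ has a demand $b_j$, and total supply equals total demand. A nonnegative flow on the edges is *feasible* if it ships every supply, meets every demand, and brings flow of only one color to each demand node. Given a cost per unit of flow on each edge, the Red–Blue Transportation Problem (Red–Blue TP) asks for a cheapest feasible flow.

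Vancroonenburg, Della Croce, Goossens, and Spieksma (2014, Theorem 1) proved that Red–Blue TP is NP-hard even if all $a_i=1$ and all $b_j=3$, by showing that feasibility is already hard to decide. This note gives a simpler route to that theorem, including the statement about feasibility. Section 1.1 explains what is simplified, and Section 1.2 credits earlier work.

### 1.1. Motivation

Red–Blue TP models the assignment of patients to hospital rooms that men and women may not share. Unit supplies and small demands are therefore the natural case.

The original proof for this case pads an instance of EXACT-3-COVER (X3C) with red nodes, so that the demand nodes supplied in blue form an exact cover. That step is short, but it leaves the combinatorial work to the hardness of X3C. The textbook proof of the latter goes from satisfiability to 3-SAT and then to three-dimensional matching. Its last reduction has separate components for setting variables, testing clauses, and collecting unused elements (Garey & Johnson, 1979, Section 3.1).

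Most of this is unnecessary once two colors are available. The blue nodes can choose a truth assignment, and a single red node can test a clause of any length. The resulting proof, taken all the way from satisfiability, is about as long as the padding step alone.

### 1.2. Related literature

Red–Blue TP is a special case of the transportation problem with exclusionary side constraints, whose complexity was studied by Goossens and Spieksma (2009). Ficker, Spieksma, and Woeginger (2021) treat a further generalization with conflicts on both sides. The hardness of bipartite perfect matching under side constraints goes back to Itai, Rodeh, and Tanimoto (1978).

Vancroonenburg et al. (2014) left the case of demand 2 open. It was settled by Büsing, Knust, and Krabs (2020), in their work on patient-to-room assignment; see also Brandt, Büsing, and Knust (2024). We have not been able to examine their proof. We claim no priority for that case, and our comparisons concern the proof for demand 3.

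Two ideas below are borrowed. Encoding a variable by an even cycle with two alternating states is the truth-setting device in Garey and Johnson's reduction to three-dimensional matching. Filling unused demand with red nodes adjacent to all demand nodes is taken from Vancroonenburg et al. (2014). Our contribution is to combine them directly, with no covering problem in between.

## 2. Complexity of Red–Blue TP

The theorem of Vancroonenburg et al. is the case $k=3$ of the following statement. It holds whether or not flows are required to be integral.

**Theorem 1.** *For every fixed integer $k\ge2$, Red–Blue TP is NP-hard even if $a_i=1$ for all $i\in S$ and $b_j=k$ for all $j\in D$. Under these restrictions, it is NP-hard even to decide whether a feasible flow exists.*

**Proof.** We reduce from SATISFIABILITY, which is NP-complete (Cook, 1971):

> **Input:** Clauses $C_1,\dots,C_m$, each a set of literals over $n$ Boolean variables.
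>
> **Question:** Is there a truth assignment under which every clause contains a true literal?

Build the following instance, in polynomial time, with all supplies 1 and all demands $k$.

- For each variable $x$, place $2m$ demand nodes $x^1,\bar x^1,\dots,x^m,\bar x^m$ around a circle, in this order. We call $\ell^1,\dots,\ell^m$ the *copies* of the literal $\ell$. In the gaps between consecutive nodes, put alternately $1$ and $k-1$ blue nodes, each adjacent only to the two demand nodes bordering its gap (Fig. 1).
- For each clause $C_t$, add a red node adjacent to the nodes $\ell^t$ with $\ell\in C_t$.
- Add $knm-m$ spare red nodes, adjacent to all demand nodes.

Each color supplies $knm$ units, and total demand is $2knm$.

First, take a feasible flow, and give each demand node the color it receives. A demand node has exactly $k$ blue neighbors, so if it is blue, it takes their entire supply. Every gap contains a blue node, whose unit must go to one side and cannot be taken in full by both. Hence the colors alternate around each circle: all copies of one literal are red, and all copies of its negation are blue. Declare the literals with red copies true. The red node of $C_t$ supplies some $\ell^t$ with $\ell\in C_t$, so $C_t$ contains a true literal.

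Next, take a satisfying assignment. Let every copy of a false literal take its $k$ blue neighbors. Each gap borders exactly one such copy, so this uses every blue node once. Send the red node of each $C_t$ to $\ell^t$ for some true $\ell\in C_t$. The $nm$ copies of true literals then lack $knm-m$ units, which the spare nodes provide. This flow is feasible and integral. □

```
    x^1 ------ o ------ ¬x^1
     |                    |
    o o                  o o
     |                    |
   ¬x^2 ------ o ------  x^2
```

**Fig. 1.** The circle of a variable $x$ for $m=2$ and $k=3$. Each `o` is a blue supply node adjacent to the two demand nodes bordering its gap.

The earlier argument and this one can be compared directly, taking Garey and Johnson's proof for the hardness of X3C.

| | Through X3C | Theorem 1 |
|---|---|---|
| Intermediate problems | 3-SAT, three-dimensional matching, X3C | none |
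| Clause test | two new elements and three triples | one node |
| Padding | garbage-collection triples, then red nodes | red nodes only |
| Demand nodes, for a 3-SAT formula with $m$ clauses and $n\ge2$ variables | $\Theta(m^2n^2)$ | $2mn$ |

If the hardness of X3C is taken for granted, the earlier reduction needs no circles of its own, because they lie inside the cited result. The saving is in the complete argument, which keeps the circles and drops the intermediate layers.

The inapproximability result of Vancroonenburg et al. follows for every $k\ge 2$ by their device of charging for missing edges.

**Corollary 1.** *Fix $k\ge2$. Unless P = NP, Red–Blue TP has no polynomial-time constant-factor approximation algorithm, even on feasible instances with all $a_i=1$, all $b_j=k$, a complete bipartite graph, and costs in $\{0,1\}$.*

**Proof.** Give cost 0 to the edges constructed above, and add every missing edge at cost 1. The new instance is feasible, since each color can fill half of the demand nodes. Its optimum is 0 exactly when the clauses are satisfiable. A constant-factor approximation algorithm would return a flow of cost 0 in exactly that case. □

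## 3. The maximization variant of Red–Blue TP

In Max-Red–Blue TP, supplies and demands are only upper bounds, each demand node still receives at most one color, and total profit is to be maximized. The same instances show that this variant is hard.

**Corollary 2.** *For every fixed $k\ge2$, Max-Red–Blue TP is NP-hard even if all $a_i=1$, all $b_j=k$, and every edge has profit 1.*

**Proof.** In the instance of Theorem 1, a flow has profit $2knm$ exactly when it ships every supply and meets every demand. Such a flow exists if and only if the clauses are satisfiable. □

## 4. Conclusion

With unit supplies and any fixed common demand $k\ge2$, the hardness of Red–Blue TP follows from Cook's theorem by one reduction. Its only real step is that a demand node with exactly $k$ blue neighbors takes all of them or none, which forces the colors around a circle to alternate. The range of $k$ is best possible unless P = NP, since for $k=1$ the problem is the classical assignment problem.
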